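\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pd}{\operatorname{PD}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diff}{\,\mathrm{d}}
\renewcommand{\phi}{\varphi}
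\renewcommand{\epsilon}{\varepsilon}

\title{On the power of persistence diagrams in break detection:\\
second-order stability and a fourth-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small a break in a sequence of large point clouds can be if it is to be found from their \v Cech or Vietoris--Rips persistence diagrams. Each cloud consists of $r$ independent points in $[0,1]^d$, $d\ge2$, whose density changes from a positive Lipschitz function $f$ to $f+\theta h$, with $h$ Lipschitz. The diagrams are recorded in an arbitrarily large fixed window and with an arbitrarily small fixed noise level, both in units of the interpoint distance. All tests based on these records are admitted.

In the plane, for a fixed number of clouds and a large enough window, exactly two detection boundaries occur: $r^{-1/2}$ if $h$ moves mass between the level sets of $f$, and $r^{-1/4}$ otherwise. In every dimension, a break that is odd under a symmetry of $f$ has the boundary $(nr)^{-1/4}$ for $n\le r$ clouds, whereas the raw data achieve $(nr)^{-1/2}$. For uniform $f$, $d\le3$ and fixed $n$, breaks of order $r^{-1/4}$ with equal $L^2$-norms cannot be told apart. The proofs rest on a deterministic second-order stability theorem and need no percolation estimates.
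\end{abstract}

\section{Introduction}
We study which structural breaks in a sequence of point clouds can be detected from their persistence diagrams, and at what rate. We assume familiarity with persistent homology; see \cite{EH} for an introduction.

Our starting point is the work of Krebs and Rademacher \cite{KR}. They prove stability results for filtration functions and use them to justify CUSUM tests for statistics of persistence diagrams. Their alternative is a change $\Delta$ in the mean of such a statistic. They leave open how $\Delta$ is related to the change in the point clouds, and they suspect that very different breaks can lead to the same $\Delta$. This relation determines the power of a topological test. We work it out for large clouds, and we obtain bounds which hold for all tests based on diagrams of finite resolution.

The paper has three parts. The first is deterministic. Let
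\[
H(x)=\sum_{z\in\pd_k(x)}\psi(z)
\]
be a smooth linear statistic of the $k$th diagram of a finite set $x$. If all distances in $x$ are distorted by a factor at most $e^{\epsilon}$, then $H$ may change by an amount of order $\epsilon\cdot\#x$. We show that the add-one cost $H(x\cup\{y\})-H(x)$ changes only by $O(\epsilon)$. The constant depends on the cloud only through the number of points near $y$, although the add-one cost itself can depend on points arbitrarily far away.

In the second part we apply this to clouds of $r$ independent points in $M=[0,1]^d$, rescaled by $r^{1/d}$. For positive Lipschitz densities $f$ and $g$ we prove
\begin{equation}\label{E:Intro}
\Delta=\E_gH-\E_fH=r\int_M\big(\Psi(g)-\Psi(f)\big)+\text{error},
\end{equation}
where $\Psi$ is a $C^2$-function that does not depend on the densities, and the error is smaller than $r\|g-f\|_{\Lip}$ by a power of $r$. The support of $\psi$ may contain any of the percolation thresholds of the filtration.

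In the third part we consider $n\le r$ clouds whose density changes from $f$ to $f+\theta h$. The rescaled diagrams of degrees $0,\dots,d-1$ are recorded in a window of size $T$ and at resolution $\delta$. This means that features are displaced by noise of size $\delta$ and that a feature of lifetime $l$ is overlooked with probability $e^{-l/\delta}$. Both $T\ge6$ and $\delta>0$ are arbitrary constants. Call the Lipschitz direction $h$ \emph{neutral} if
\begin{equation}\label{E:Neutral}
\int_{\{f>\lambda\}}h(y)\diff y=0\qquad\text{for all }\lambda\ge0 .
\end{equation}
For uniform $f$ every direction is neutral. The raw data reveal any break with $\theta\gg(nr)^{-1/2}$. For the best test based on the recorded diagrams, Theorem~\ref{T:Main} gives the following boundaries.
\begin{center}
\begin{tabular}{lll}
direction & range & boundary for $\theta$\\ \hline
not neutral & $d\ge2$, $T$ large enough & $(nr)^{-1/2}$\\
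neutral & $d=2$, or $d=3$ and $f\equiv1$; $n$ fixed & $r^{-1/4}$\\
odd under a symmetry of $f$ & $d\ge2$ & $(nr)^{-1/4}$\\
neutral & $d\ge2$, $n$ fixed & at least $r^{-1/2+1/(2d)}$
\end{tabular}
\end{center}
In the plane, for fixed $n$, this classifies all directions. In the fourth-root cases a topological test needs the square of the number of points that the raw data require, and no choice of vectorization or classifier repairs this. Theorem~\ref{T:Same} confirms the suspicion of \cite{KR} in a strong form. For uniform $f$, $d\le3$ and fixed $n$, any two breaks of order $r^{-1/4}$ with the same $L^2$-norm give asymptotically the same \emph{law} of the recorded diagrams.

\medskip
Topological break detection has also been studied in \cite{IYG,Nak}. Limit theorems for persistent Betti numbers are due to Hiraoka et al.\ \cite{HST} and Krebs and Polonik \cite{KP}; see also Tada \cite{Tada}. The closest results on the limits of topological inference are those of Vishwanath et al.\ \cite{VFKS} and Fleckenstein and Hellmer \cite{FH}. They show that the thermodynamic limits of Betti numbers depend only on the law of $f(X)$, where $X$ has density $f$, and that the limiting Euler characteristic curve determines this law. These statements concern means up to an error $o(r)$. They do not bound the power of tests, for which errors of order $\sqrt r$ matter.

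Fourth-root rates are known for particular geometric tests. For symmetric functions of spacings on the line they go back to Chibisov \cite{Chi} and Sethuraman and Rao \cite{SR}. Bhattacharya proved that two-sample tests based on stabilizing graphs have zero Pitman efficiency \cite{Bha19} and found the detection threshold of the nearest neighbor test \cite{Bha20}. Spacings and nearest neighbors are local objects. Persistence is not local near a percolation threshold, and the stabilization results of \cite{HST,KP} come without rates. Our stability theorem takes the place of such rates.

We use several ideas from elsewhere. The monotonicity of add-one costs of ranks is used in \cite{HST}. The comparison of free and wired boundary conditions through a surface term is classical in statistical mechanics \cite[Chapter~4]{Gri}. Our coupling of densities is Moser's flow \cite{Mos}. To pass from linear statistics to all tests we split a common component off the noise, as in the ``blanket'' and ``clone'' arguments of \cite{BBGN,FMT}. Related bounds for permutation mixtures are due to Han and Niles-Weed \cite{HNW}.

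\medskip
We fix some notation. Throughout, $d\ge2$, $k\in\{0,\dots,d-1\}$, $r\ge2$ and $L=r^{1/d}$. Homology is taken over a fixed field. The norm $\|h\|_{\Lip}$ is the sum of $\|h\|_\infty$ and the Lipschitz constant of $h$. For $K>1$, $\cF_K$ is the set of probability densities on $M$ with values in $[1/K,K]$ and Lipschitz constant at most $K$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $K$. We write $a\lesssim b$ if $a\le CT^Cb$. For a random element $Y$ of a Hilbert space, $\Var Y=\E\|Y-\E Y\|^2$. We set $Q_\ell=(-\ell,\ell)^d$.

Section~\ref{S:Stability} contains the stability theorem and Section~\ref{S:Random} the expansion \eqref{E:Intro}. The results on break detection follow in Section~\ref{S:Test}. All proofs are given in Section~\ref{S:Proofs}.

\section{Stability of the add-one cost under small perturbations}\label{S:Stability}

For a finite set $\sigma\subset\R^d$, let $\phi(\sigma)$ be either its diameter (Vietoris--Rips) or the radius of its smallest enclosing ball (\v Cech). All results hold for both choices. For a locally finite set $x\subset\R^d$, let $\mathcal K_t(x)$ be the complex of all $\sigma\subseteq x$ with $\phi(\sigma)\le t$. Its simplices have diameter at most $2t$. For finite $x$ we write $\pd_k(x)$ for the $k$th persistence diagram.

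A map $S$ has \emph{distortion at most $\epsilon$} on $x$ if
\[
e^{-\epsilon}\|y-y'\|\le\|Sy-Sy'\|\le e^{\epsilon}\|y-y'\|\qquad(y,y'\in x).
\]
In this case
\begin{equation}\label{E:Distortion}
e^{-\epsilon}\phi(\sigma)\le\phi(S\sigma)\le e^{\epsilon}\phi(\sigma)\qquad(\sigma\subseteq x).
\end{equation}
For the \v Cech filtration this holds because $\phi(\{y_0,\dots,y_j\})^2$ is the maximum of $\frac12\sum_{i,l}p_ip_l\|y_i-y_l\|^2$ over all probability vectors $p$.

Let $\HH$ be a separable Hilbert space and $T\ge6$. A function $\psi\colon\{0\le z_1\le z_2\}\to\HH$ is \emph{admissible} if it is $C^3$ and vanishes both on the diagonal and for $z_2\ge T$. We write $\|\psi\|$ for the largest supremum norm of its partial derivatives of order at most three. We set $\psi(z_1,\infty)=0$ and
\[
H(x)=\sum_{z\in\pd_k(x)}\psi(z),\qquad D_yH(x)=H(x\cup\{y\})-H(x).
\]
Persistence images \cite{Adams} with a smooth weight that vanishes on the diagonal and outside the window are of this form.

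\begin{theorem}[Second-order stability]\label{T:Stability}
Let $x\subset\R^d$ be finite and $y\notin x$. Let $N$ be the number of points of $x\cup\{y\}$ within distance $4T$ of $y$. If $S$ has distortion at most $\epsilon\le1/2$ on $x\cup\{y\}$, then
\[
\|D_yH(x)\|\le6T^2\|\psi\|N^d,\qquad
\|D_{Sy}H(Sx)-D_yH(x)\|\le24T^2\|\psi\|N^{2d}\epsilon .
\]
\end{theorem}

\begin{remark}
The first inequality is a form of the geometric lemma \cite[Lemma~2.11]{HST}. The new statement is the second, which bounds a mixed difference. The stability radius of \cite{KR} describes perturbations that preserve the order of all filtration values. Theorem~\ref{T:Stability} allows any number of changes of order and needs no general position. The reason is that the rest of the cloud acts on $y$ only through increasing families of subspaces of a space of dimension at most $N^d$, and such a family has at most $N^d$ jumps.
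\end{remark}

\section{Statistics of deformed random point clouds}\label{S:Random}

A \emph{cloud with density $f$} is a set $\cX=\{X_1,\dots,X_r\}$ of independent points with density $f$. We put $H_r(\cX)=H(L\cX)$. Clouds with different densities will be coupled by the following map.

\begin{lemma}\label{L:Moser}
For $f,g\in\cF_K$ there is a homeomorphism $S$ of $M$ that carries the density $f$ to $g$, has distortion at most $C\|g-f\|_{\Lip}$, and moves no point by more than $C\|g-f\|_{\Lip}$.
\end{lemma}

\begin{theorem}\label{T:Mean}
For each degree $k$ and admissible $\psi$ there is a $C^2$-function $\Psi\colon[1/K,K]\to\HH$ with the following properties. It depends linearly on $\psi$, and $\|\Psi'\|_\infty+\|\Psi''\|_\infty\lesssim\|\psi\|$. Let $f,g\in\cF_K$ have Lipschitz constants at most $b\in(0,K]$ and put $\theta=\|g-f\|_{\Lip}$. Let $\cX$ be a cloud with density $f$, let $S$ be the map of Lemma~\ref{L:Moser}, and let $\Delta=\E H_r(S\cX)-\E H_r(\cX)$.
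\begin{itemize}
\item[(a)] $\Var H_r(\cX)\lesssim\|\psi\|^2r$ and $\Var\big(H_r(S\cX)-H_r(\cX)\big)\lesssim\|\psi\|^2r\theta^2$.
\item[(b)] We have
\[
\Big\|\Delta-r\int_M\big(\Psi(g)-\Psi(f)\big)\Big\|\lesssim\|\psi\|\,r\theta\Big(\sqrt{\frac bL}+\frac{\log r}{L}\Big).
\]
\item[(c)] If an isometry $\iota$ of $M$ satisfies $f\circ\iota=f$ and $(g-f)\circ\iota=-(g-f)$, then $\|\Delta\|\lesssim\|\psi\|r\theta^2$.
\end{itemize}
\end{theorem}

In (c), the symmetry removes the term linear in $\theta$. A likelihood ratio argument combined with the first bound in (a) would control the quadratic term only by $r^{3/2}\theta^2$. The order $r\theta^2$ comes from Theorem~\ref{T:Stability}.

\section{Detection boundaries for structural breaks}\label{S:Test}

We first specify what is observed.

\begin{assumption}[Finite resolution]\label{A:Record}
Fix $T\ge6$ and $\delta>0$. Let $\chi\colon[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Each finite feature $z\in\pd_k(L\cX)$ is registered with probability
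\[
p(z)=\big(1-e^{-(z_2-z_1)/\delta}\big)\chi(z_2/T),
\]
and is then recorded at $z+\delta Z$. The two coordinates of $Z$ are independent and either both standard normal or both standard logistic. These choices are independent for all features and independent of the clouds. The \emph{record} $\Rec(\cX)$ consists of the resulting $d$ unordered point sets, one for each degree $k=0,\dots,d-1$.
\end{assumption}

Fix a positive Lipschitz density $f$ on $M$ and a Lipschitz function $h\not\equiv0$ with $\int_Mh=0$. Let $\cX_1,\dots,\cX_n$ be independent clouds. We test
\begin{align*}
H_0&\colon\ \text{all clouds have density }f,\\
H_1&\colon\ \cX_j\text{ has density $f$ for $j\le v^*$ and density $f+\theta h$ for $j>v^*$}.
\end{align*}
Here $r\to\infty$ and $0<\theta=\theta_r\to0$. The number of clouds satisfies $2\le n\le r$, and $v^*/n$ stays bounded away from $0$ and $1$.

Let $\TV_r$ be the total variation distance between the laws of $(\Rec(\cX_j))_{j\le n}$ under $H_0$ and $H_1$. The power of any test exceeds its size by at most $\TV_r$, even if $f,h,\theta$ and $v^*$ are known. We call $\vartheta_r$ the \emph{detection boundary} if $\TV_r\to0$ whenever $\theta_r/\vartheta_r\to0$, and $\TV_r\to1$ whenever $\theta_r/\vartheta_r\to\infty$.

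We call $h$ \emph{odd} if $f\circ\iota=f$ and $h\circ\iota=-h$ for some isometry $\iota$ of $M$. Odd directions are neutral in the sense of \eqref{E:Neutral}.

\begin{theorem}[Detection boundaries]\label{T:Main}
Let Assumption~\ref{A:Record} hold.
\begin{itemize}
\item[(a)] If $h$ is not neutral and $T$ is large enough, depending on $f$ and $h$, then the detection boundary is $(nr)^{-1/2}$.
\item[(b)] Let $h$ be neutral and $n$ fixed. If $d=2$, or if $d=3$ and $f\equiv1$, then the detection boundary is $r^{-1/4}$.
\item[(c)] If $h$ is odd, then the detection boundary is $(nr)^{-1/4}$ for every $d\ge2$.
\item[(d)] If $h$ is neutral, $n$ is fixed and $\theta=o(r^{-1/2+1/(2d)})$, then $\TV_r\to0$ for every $d\ge2$.
\end{itemize}
The boundaries in (a)--(c) are attained by CUSUM tests based on a linear statistic of the recorded diagrams of degree zero.
\end{theorem}

\begin{example}
If $f$ is symmetric under $y_1\mapsto1-y_1$, then $h(y)=(y_1-\frac12)(y_2-\frac12)f(y)$ is odd. So this onset of correlation between two coordinates is found only at the fourth-root rate. If $f$ is smooth and $v$ is a smooth divergence-free vector field supported in the interior of $M$, then $h=\langle v,\nabla f\rangle$ is neutral. Indeed, $\int F'(f)h=\int\operatorname{div}(F(f)v)=0$ for every smooth $F$.
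\end{example}

For comparison, the statistic $\sum_ih(X_i)/f(X_i)$ of a raw cloud has variance $O(r)$, and its mean changes by $r\theta\int h^2/f$. It therefore attains the rate $(nr)^{-1/2}$ in every direction. For odd $h$ and fixed $n$ its absolute value does so too. Hence the invariance of diagrams under $\iota$ does not by itself explain the loss in (c).

At the boundary, the records of a perturbed uniform density retain nothing about the break except its size.

\begin{theorem}\label{T:Same}
Let Assumption~\ref{A:Record} hold, let $d\in\{2,3\}$ and $f\equiv1$, let $n$ be fixed, and let $\theta=O(r^{-1/4})$. Suppose that two directions satisfy $\int h_1^2=\int h_2^2$. Then the total variation distance between the laws of $(\Rec(\cX_j))_{j\le n}$ under the two corresponding alternatives, with the same $v^*$, tends to zero.
\end{theorem}

The next statement shows that the fourth root is not caused by the window, and that for smooth linear statistics it is not caused by the noise. In it, $\vartheta_r$ denotes the rate in any one of the cases (b), (c), (d) of Theorem~\ref{T:Main}, under the hypotheses of that case.

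\begin{cor}\label{C:Variants}
\begin{itemize}
\item[(a)] Let the noise be logistic, let $\delta$ be fixed, and let $T=C_0(\log r)^{1/d}$ with $C_0$ large enough. With probability tending to one, all finite features of all $n$ clouds die by time $T/2$, so that $\chi$ removes nothing. If $\theta\le r^{-\gamma}\vartheta_r$ for some $\gamma>0$, then still $\TV_r\to0$.
\item[(b)] Let $\psi$ be a fixed admissible function and $\theta=o(\vartheta_r)$. Then the clouds $(\cX_j)$ under $H_0$ and $(\cX_j')$ under $H_1$ can be coupled so that the noise-free statistics satisfy
\[
(nr)^{-1/2}\max_{v\le n}\Big\|\sum_{j\le v}\big(H_r(\cX_j')-H_r(\cX_j)\big)\Big\|\to0\quad\text{in }L^2 .
\]
\end{itemize}
\end{cor}

\begin{remark}
The conclusions $\TV_r\to0$ do not use independence between clouds. They hold for an arbitrarily dependent sequence of clouds with density $f$, if the break consists in applying the map of Lemma~\ref{L:Moser} after time $v^*$; see Proposition~\ref{P:TV}. Independence of the points within a cloud is used.

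Two questions remain open. Outside the cases (b) and (c), we do not determine the boundary for neutral directions when $d\ge3$. Also, we make no claim about arbitrary functions of \emph{exact} diagrams. Exact filtration values satisfy algebraic relations which can determine a point cloud \cite{BHLLT}, so the answer may be different there.
\end{remark}

\section{Technical details}\label{S:Proofs}

\subsection{Second-order stability}

Let $\beta^{s,t}(x)$ be the number of $z\in\pd_k(x)$ with $z_1\le s$ and $z_2>t$. Since $\psi$ vanishes on the diagonal,
\[
\psi(z)=\int_{z_1}^{z_2}\partial_2\psi(t,t)\diff t-\int_{z_1}^{z_2}\int_{z_1}^t\partial_1\partial_2\psi(s,t)\diff s\diff t ,
\]
and this also holds for $z_2=\infty$. We sum over the diagram and substitute $s=\alpha t$. This gives
\begin{equation}\label{E:Rep}
H(x)=\int_{(0,1]}\int_0^Tw(\alpha,t)\,\beta^{\alpha t,t}(x)\diff t\,\omega(\mathrm d\alpha).
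\end{equation}
Here $\omega$ is Lebesgue measure plus a unit mass at $1$, $w(1,t)=\partial_2\psi(t,t)$, and $w(\alpha,t)=-t\,\partial_1\partial_2\psi(\alpha t,t)$ for $\alpha<1$. The function $w$ is $C^1$ in $t$, vanishes for $t\ge T$ and is bounded by $T\|\psi\|$.

Write $C_j(t)$ for the space of $j$-chains of $\mathcal K_t(x)$, with $\partial=0$ on $0$-chains. Boundaries are cycles, so for $s\le t$
\begin{align}
\beta^{s,t}&=\dim C_k(s)-\dim\partial C_k(s)-\dim\big(C_k(s)\cap\partial C_{k+1}(t)\big)\notag\\
&=\dim\big(C_k(s)+\partial C_{k+1}(t)\big)-\dim\partial C_k(s)-\dim\partial C_{k+1}(t).\label{E:Ranks}
\end{align}
Fix $\alpha$, put $s=\alpha t$, and let $V_t(x)$ be any of the three spaces in \eqref{E:Ranks}. It is spanned by vectors attached to simplices $\sigma$ of dimension $k$ or $k+1$. The vector of $\sigma$ is $\sigma$ or $\partial\sigma$, and it \emph{enters} at time $\phi(\sigma)$ or $\phi(\sigma)/\alpha$.

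Let $V_t'$ be the span of the vectors of those simplices of $x\cup\{y\}$ that contain $y$ and have entered by time $t$. Then $V_t(x\cup\{y\})=V_t(x)+V_t'$. So the add-one cost of $\dim V_t$ is
\begin{equation}\label{E:Cost}
R_t=\dim V_t'-\dim\big(V_t'\cap V_t(x)\big).
\end{equation}
This formula also makes sense for infinite, locally finite $x$.

\begin{proof}[Proof of Theorem~\ref{T:Stability}]
The space $E=V'_{2T}$ has dimension at most $\binom{N-1}{k}+\binom{N-1}{k+1}\le N^d$. Hence $0\le R_t\le N^d$ for $t\le T$. With \eqref{E:Rep} and \eqref{E:Ranks} this gives the first inequality.

Identify the simplices of the two clouds through $S$, and mark the objects of the perturbed cloud by a tilde. By \eqref{E:Distortion}, for $t\le T$,
\[
V_{te^{-\epsilon}}\subseteq\widetilde V_t\subseteq V_{te^{\epsilon}},\qquad
V'_{te^{-\epsilon}}\subseteq\widetilde V'_t\subseteq V'_{te^{\epsilon}}\subseteq E .
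\]
On $[0,2T]$, both $t\mapsto V_t'$ and $t\mapsto V_t\cap E$ are increasing families of subspaces of $E$. Together they have at most $2N^d$ jump times. If none of these lies in $[te^{-\epsilon},te^\epsilon]$, then $\widetilde V_t'=V_t'$ and $\widetilde V_t\cap E=V_t\cap E$, and so $\widetilde R_t=R_t$. Each jump time excludes a subset of $(0,T]$ of measure at most $2\epsilon T$. For all $t\le T$ we have $|\widetilde R_t-R_t|\le N^d$. Therefore
\begin{equation}\label{E:Lip}
\int_0^T|\widetilde R_t-R_t|\diff t\le4\epsilon TN^{2d}.
\end{equation}
There are three spaces, and $\omega$ has mass $2$. The second inequality follows from \eqref{E:Rep}.
\end{proof}

We also need local bounds for $R_t$. Let $Q$ be a bounded set containing $y$. Let $W_t\subseteq V_t(x)$ be spanned by the vectors of those simplices of $x$ that have entered by time $t$ and have a vertex in $Q$. Let $U$ be spanned by all simplices in $\R^d$ that have no vertex in $Q$. Define $R_t^+$ and $R_t^-$ by \eqref{E:Cost} with $V_t(x)$ replaced by $W_t$ and by $W_t+U$, respectively. We have $W_t\subseteq V_t(x)\subseteq V_t(x)+U=W_t+U$. Hence
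\begin{equation}\label{E:Sandwich}
R_t^-\le R_t\le R_t^+ ,
\end{equation}
and both bounds become tighter as $Q$ grows.

The numbers $R_t^\pm$ depend only on the simplices of $\mathcal K_t(x\cup\{y\})$ with a vertex in $Q$. The proof of \eqref{E:Lip} applies to them, with $W_t$ or $W_t+U$ in place of $V_t$. For this it suffices that $S$ is a bijection between subsets of the two clouds, that it matches the points in the two sets $Q$, and that these subsets contain all points within distance $4T$ of the respective set $Q$.

\subsection{Deformed random point clouds}

\begin{proof}[Proof of Lemma~\ref{L:Moser}]
Let $h_i$ be the integral of $g-f$ over the first $i-1$ coordinates, so that $h_1=g-f$ and $h_{d+1}=0$. Let $v_i$ be the primitive of $h_{i+1}-h_i$ in the variable $y_i$ that vanishes at $y_i=0$. It also vanishes at $y_i=1$. The field $v=(v_1,\dots,v_d)$ satisfies $\operatorname{div}v=f-g$ and $\|v\|_{\Lip}\le C\|g-f\|_{\Lip}$.

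Put $f_u=f+u(g-f)$ for $u\in[0,1]$. The fields $v/f_u$ obey the same Lipschitz bound and are tangent to the faces of $M$. Thus their flow $S_u$ preserves $M$. The continuity equation $\partial_uf_u+\operatorname{div}(f_u\cdot v/f_u)=0$ holds, so $S_u$ carries $f$ to $f_u$. Gronwall's inequality gives the asserted bounds for every $S_u$. Take $S=S_1$.
\end{proof}

Let $\eta$ be a Poisson process of intensity $\lambda$ on $\R^d$. For $x=\eta$, $y=0$ and $Q=Q_\ell$, put $\gamma(\lambda,t,\ell)=\E[R_t^+-R_t^-]$.

\begin{lemma}\label{L:Gap}
Uniformly in $\alpha$, $\lambda\in[1/K,K]$ and $\ell>0$, we have $\int_0^T\gamma(\lambda,t,\ell)\diff t\lesssim1/\ell$.
\end{lemma}

\begin{proof}
Since $\gamma\lesssim1$, only large $\ell$ need to be considered. Let $t\le KT$, take $Q=Q_{\ell/2}$ and set
\[
J(\eta)=\dim(W_t\cap U)=\dim W_t-\dim\big((W_t+U)/U\big).
\]
The functional $J$ is increasing in $\eta$. For $y\in Q$ its add-one cost is $R_t^+-R_t^-$, computed at $y$ with the set $Q$. As $Q\subseteq y+Q_\ell$, the mean of this cost is at least $\gamma(\lambda,t,\ell)$.

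Every element of $W_t\cap U$ is a combination of faces of those $k$- and $(k+1)$-simplices of $\mathcal K_t(\eta)$ that have vertices both inside and outside $Q$. Hence $\E J\lesssim\ell^{d-1}$ for $\lambda\le2^d$. The formula \eqref{E:Russo} now gives
\[
\ell^d\int_1^{2^d}\gamma(\lambda,t,\ell)\diff\lambda\lesssim\ell^{d-1}.
\]
By scaling, $\gamma(\lambda,t,\ell)=\gamma(1,\lambda^{1/d}t,\lambda^{1/d}\ell)$. For $1\le\lambda\le2^d$ this is at least $\gamma(1,\lambda^{1/d}t,2\ell)$. Integrating over $t\le KT$, we obtain $\int_0^{KT}\gamma(1,t,2\ell)\diff t\lesssim1/\ell$. A second use of the scaling relation proves the claim.
\end{proof}

Let $G(\alpha,t)$ be the mean of the signed sum, according to \eqref{E:Ranks}, of the three costs $R_t$ at the origin for a Poisson process of unit intensity. Define
\begin{equation}\label{E:A}
A(\lambda)=\iint w(\alpha,t)\,G(\alpha,\lambda^{1/d}t)\diff t\,\omega(\mathrm d\alpha),\qquad\Psi(\lambda)=\int_1^\lambda A .
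\end{equation}
The substitution $t\mapsto\lambda^{-1/d}t$ moves the dependence on $\lambda$ into $w$. It shows that $A$ is $C^1$ on $[1/K,K]$ with $\|A\|_\infty+\|A'\|_\infty\lesssim\|\psi\|$.

For $f\in\cF_K$, $y\in M$ and independent points $X_i$ with density $f$, let
\[
a_f(y)=\E\,D_{Ly}H\big(\{LX_1,\dots,LX_{r-1}\}\big).
\]
The number $N$ in Theorem~\ref{T:Stability} satisfies $\E N^{4d}\lesssim1$. In particular, $\|a_f(y)\|\lesssim\|\psi\|$.

\begin{lemma}\label{L:Local}
If $f\in\cF_K$ has Lipschitz constant at most $b$ and $y+Q_{\ell/L}\subseteq M$, then
\[
\|a_f(y)-A(f(y))\|\lesssim\|\psi\|\,(1/\ell+b\ell/L).
\]
\end{lemma}

\begin{proof}
We may assume $\ell\ge100T$ and $b\ell/L\le c$, since the claim is trivial otherwise. Translate the rescaled cloud so that $Ly$ becomes the origin. Put $\lambda=f(y)$, and let $q$ be the probability that a given point of the cloud lies in $Q_\ell$. Then $qr=\lambda(2\ell)^d(1+O(b\ell/L))$.

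We apply Lemma~\ref{L:Moser} after rescaling $Q_\ell$ to the unit cube. It yields a homeomorphism $S'$ of $Q_\ell$, with distortion at most $Cb\ell/L$, which carries the uniform law to the conditional law of a point in $Q_\ell$. The preimage $y_0$ of the origin satisfies $\|y_0\|\le\ell/4$. Put $Q'=Q_\ell-y_0$.

Let $\eta$ be a Poisson process of intensity $\lambda$. Let $\Gamma_i$ be $\lambda$ times the volume of the smallest closed dilate of $Q'$ that contains $i$ points of $\eta$. The $\Gamma_i$ are the arrival times of a standard Poisson process, so $(\Gamma_i/\Gamma_r)_{i<r}$ are uniform order statistics. Define $s$ by $\lambda\operatorname{vol}(sQ')=q\Gamma_r$. Then $s^{-1}(\eta\cap sQ')$ consists of a $\operatorname{Bin}(r-1,q)$ number of independent uniform points of $Q'$. We can therefore realize the part of the cloud in $Q_\ell$ as the image of $\eta\cap sQ'$ under
\[
S(z)=S'(y_0+z/s).
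\]
This map fixes the origin. Its distortion and $|\log s|$ are at most $\epsilon=Cb\ell/L+|\log(\Gamma_r/r)|$, and $(\E\epsilon^2)^{1/2}\le C(b\ell/L+r^{-1/2})$.

Suppose that $\epsilon\le1/2$. We use the set $Q=Q_{\ell/(8\sqrt d)}$ for $\eta$ and the set $S(Q)$ for the cloud. Their $4T$-neighborhoods lie in $sQ'$ and in $Q_\ell$, respectively. So \eqref{E:Lip} holds for $R_t^+$ and $R_t^-$. Together with \eqref{E:Sandwich} for both point sets, this gives
\[
\int_0^T|\widetilde R_t-R_t|\diff t\le\int_0^T(R_t^+-R_t^-)\diff t+8\epsilon TN^{2d}.
\]
Here the tilde refers to the whole cloud, and the other quantities refer to $\eta$. We take expectations and use Lemma~\ref{L:Gap} and the Cauchy--Schwarz inequality. The event $\epsilon>1/2$ has probability at most $C/r$, so its contribution to the expectation of the left-hand side is $\lesssim r^{-1/2}$. Finally $r^{-1/2}\le1/L\le1/\ell$, and the claim follows from \eqref{E:Rep} and \eqref{E:A}.
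\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Mean}]
(a) Apply the Efron--Stein inequality \eqref{E:ES} to $H_r(\cX)$ and to $H_r(S\cX)-H_r(\cX)$. The two add-one costs are bounded by Theorem~\ref{T:Stability}, provided that $S$ has distortion at most $1/2$. Otherwise $\theta\ge c$, and the second bound follows from the first.

(b) Let $f_u=f+u(g-f)$. We differentiate the product density $f_u^{\otimes r}$ in $u$ and use $\int(g-f)=0$. This gives
\begin{equation}\label{E:Derivative}
\Delta=r\int_0^1\int_M(g-f)(y)\,a_{f_u}(y)\diff y\diff u .
\end{equation}
If $a_{f_u}$ is replaced by $A(f_u)$, the right-hand side becomes $r\int(\Psi(g)-\Psi(f))$. Let $\varrho(y)$ be the distance from $y$ to $\partial M$. Lemma~\ref{L:Local} with $\ell=\min\{L\varrho(y),\sqrt{L/b}\}$, together with the trivial bound, yields
\[
\|a_{f_u}(y)-A(f_u(y))\|\lesssim\|\psi\|\Big(\min\Big\{1,\frac1{L\varrho(y)}\Big\}+\sqrt{\frac bL}\Big).
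\]
The minimum has integral at most $C(\log r)/L$ over $M$.

(c) By \eqref{E:Derivative} we always have $\|\Delta\|\lesssim\|\psi\|r\theta$, so we may assume $0<\theta\le c$. Write $g-f=\theta h$, and let $S_u$ be the flow from the proof of Lemma~\ref{L:Moser}. Theorem~\ref{T:Stability} gives
\begin{equation}\label{E:Two}
\|a_f(y)\|\le B,\qquad\|a_{f_u}(S_uy)-a_f(y)\|\le B\theta
\end{equation}
for some $B\lesssim\|\psi\|$. Since $S_u$ carries $f$ to $f_u$,
\[
\int_Mh\,a_{f_u}=\int_M\frac{h(S_uy)}{f_u(S_uy)}\,f(y)\,a_{f_u}(S_uy)\diff y .
\]
The scalar factor in the integrand differs from $h(y)$ by at most $C\theta$. So the integral is within $CB\theta$ of $\int h\,a_f$. The latter vanishes, because $a_f\circ\iota=a_f$ and $h\circ\iota=-h$. By \eqref{E:Derivative},
\begin{equation}\label{E:Odd}
\|\Delta\|\le CBr\theta^2 .
\end{equation}
This proves (c). The derivation of \eqref{E:Odd} from \eqref{E:Two} is valid for any functional that is invariant under isometries.
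\end{proof}

\subsection{From linear statistics to all tests}

Let $\kappa_z$ be the law of the record of a single feature $z$. It is a law on $\R^2\cup\{\dagger\}$, where $\dagger$ means that the feature is not registered. Let $\nu=\frac12\delta_\dagger+\frac12\nu_0$. Here $\nu_0$ is the law of $\delta Z$ in the logistic case and $N(0,\frac34\delta^2I)$ in the normal case. We identify measures with their $\nu$-densities and work in $\HH=L^2(\nu)$. Put $\cZ=\{z\colon z_2\le3,\ z_2-z_1\ge1/(4d)\}$.

The function $\psi^*(z)=\kappa_z-\delta_\dagger$ is admissible, and there is a constant $\Lambda\ge1$, depending on $d,T,\delta$ and $\chi$, such that
\begin{equation}\label{E:Channel}
\|\psi^*\|\le\Lambda,\qquad\|\kappa_z\|\le\Lambda\ \text{ and }\ \kappa_z(\{\dagger\})\ge\frac1\Lambda\ \text{ for all }z,\qquad\kappa_z\ge\frac\nu\Lambda\ \text{ for }z\in\cZ .
\end{equation}
In the normal case this follows from the explicit densities and $\frac12<\frac34<1$. In the logistic case all derivatives of the logarithm of the noise density are bounded. For fixed $\delta$ one can then take $\Lambda=e^{O(T)}$.

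\begin{lemma}\label{L:Shuffle}
Let $(a_i)$ and $(b_i)$ be finite families of laws on $\R^2\cup\{\dagger\}$, each with norm at most $\Lambda$ and mass at least $1/\Lambda$ at $\dagger$. For $s\in[0,1]$, make one draw from each law $(1-s)a_i+sb_i$ and $m\ge1$ draws from $\nu$, all independent. Let $\xi_s$ be the unordered collection of the draws other than $\dagger$. Then, for each measurable $F$ with values in $[0,1]$,
\[
\Big|\frac{\mathrm d}{\mathrm ds}\E F(\xi_s)\Big|\le2\Lambda^{3/2}B\Big(\sqrt{\Var F(\xi_s)}+e^{-m/16}\Big),
\]
where $B=m^{-1/2}\big\|\sum_i(b_i-a_i)\big\|+m^{-1}\sum_i\|b_i-a_i\|$.
\end{lemma}

\begin{proof}
Fix $s$, write $\xi=\xi_s$, and subtract the constant $\E F(\xi)$ from $F$. A superscript $-i$ indicates that the draw with index $i$ is omitted, and $-0$ that one draw from $\nu$ is omitted. Adding $\dagger$ to a collection leaves it unchanged. The derivative equals
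\[
\sum_i\int\E F(\xi^{-i}+y)\,(b_i-a_i)(\mathrm dy).
\]
Let $F_0(y)=\E F(\xi^{-0}+y)$. The projections of $F(\xi)$ onto the $m$ draws from $\nu$ are orthogonal, so $m\|F_0\|^2\le\E F(\xi)^2$. If every $\xi^{-i}$ is replaced by $\xi^{-0}$, the sum is therefore at most $m^{-1/2}\|\sum_i(b_i-a_i)\|\,(\E F(\xi)^2)^{1/2}$ in absolute value.

The error made in the $i$th term is
\begin{equation}\label{E:Error}
\iint F_i(y,y')\,(b_i-a_i)(\mathrm dy)\,\big(\nu-(1-s)a_i-sb_i\big)(\mathrm dy'),
\end{equation}
where $F_i(y,y')=\E F(\xi^{-i,-0}+y+y')$. Both signed measures have total mass zero. So $F_i$ may be replaced by the function $F_i^\circ$ obtained by centering it in both variables under $\nu$. Let $\xi'$ arise from $\xi$ by replacing the $i$th draw by a further draw from $\nu$. Then $F_i^\circ$ is the Hoeffding component of $F(\xi')$ for each pair among the $m+1$ draws from $\nu$. By orthogonality,
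\[
\binom{m+1}2\|F_i^\circ\|^2_{L^2(\nu\otimes\nu)}\le\E F(\xi')^2 .
\]
At each $j\le\frac34(m+1)$, the weight of $\operatorname{Bin}(m+1,\frac12)$ is at most twice that of $\operatorname{Bin}(m,\frac12)$. The remaining values have total probability at most $e^{-m/8}$. Moreover, the law of $\xi^{-i}$ is at most $\Lambda$ times the law of $\xi$. Thus
\[
\E F(\xi')^2\le2\,\E F(\xi^{-i})^2+e^{-m/8}\le2\Lambda\,\E F(\xi)^2+e^{-m/8}.
\]
The second measure in \eqref{E:Error} has norm at most $\Lambda$. The Cauchy--Schwarz inequality and summation over $i$ finish the proof.
\end{proof}

\begin{proposition}\label{P:TV}
Let $f,g,\theta$ and $S$ be as in Theorem~\ref{T:Mean}. Let $\Delta^*$ be the maximum of $\|\Delta\|$ for $\psi=\psi^*$ over the degrees $k<d$. Let $\cX_1,\dots,\cX_n$ be arbitrarily dependent clouds with density $f$, and let $Y$ be any further random element. Suppose that the recording noise is independent of $(Y,\cX_1,\dots,\cX_n)$. Then the total variation distance between the laws of $(Y,(\Rec(\cX_j))_j)$ and $(Y,(\Rec(S\cX_j))_j)$ is at most
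\[
C(T\Lambda)^C\sqrt n\,\big(\theta+\Delta^*/\sqrt r\big)+Cne^{-cr/\Lambda}.
\]
\end{proposition}

\begin{proof}
We may assume $r\ge C$ and $T\theta\le c$. In Steps 1--3 we fix one cloud $\cX$ and one degree $k$.

\emph{Step 1: matching the features.} Replacing $\phi$ by $\min\{\phi,2T\}$ does not change the records. By \eqref{E:Distortion}, the truncated filtration functions of $L\cX$ and $LS\cX$ differ by at most $CT\theta$. Theorem~\ref{T:Bottleneck} matches their finite features in pairs $(z_i,z_i')$, $i\le I$, with $\|z_i-z_i'\|\le CT\theta$. Diagonal points serve as partners where necessary; they are never registered. The number $I$ is at most the number of $k$-simplices with value below $2T$ in the two clouds, so $\E I^2\lesssim r^2$. Put $a_i=\kappa_{z_i}$ and $b_i=\kappa_{z_i'}$. With $H$ built from $\psi^*$, we have
\begin{equation}\label{E:Match}
\|b_i-a_i\|\lesssim\Lambda\theta,\qquad\sum_i(b_i-a_i)=H_r(S\cX)-H_r(\cX).
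\end{equation}

\emph{Step 2: many pairs lie in $\cZ$.} The set $\{\pm e_1,\dots,\pm e_{k+1}\}$ has a feature in degree $k$. It is $(\sqrt{k/(k+1)},1)$ for the \v Cech filtration. For the Vietoris--Rips filtration it is $(\sqrt2,2)$, or $(0,2)$ if $k=0$. In each case the lifetime is at least $1/(2d)$.

The cube $LM$ contains at least $cr$ disjoint cubes of side $20$. Call one of them good if it contains exactly $2k+2$ points of $L\cX$, one within distance $1/(100d)$ of each point of the above set, translated to the center of the cube. Each cube is good with probability at least $c$. Up to time $3$, the points of a good cube are joined to no other point. By Theorem~\ref{T:Bottleneck} they contribute a feature with death at most $5/2$ and lifetime at least $1/(3d)$. Since $T\theta\le c$, this feature and its partner lie in $\cZ$. Moving one point changes the number of good cubes by at most two. By the bounded differences inequality, at least $cr$ pairs lie in $\cZ$, except with probability $e^{-cr}$.

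\emph{Step 3: splitting off draws from $\nu$.} Let $\pi=1/(2\Lambda)$. For each pair in $\cZ$, use \eqref{E:Channel} to write $a_i=\pi\nu+(1-\pi)a_i'$ and $b_i=\pi\nu+(1-\pi)b_i'$. Toss an independent coin with success probability $\pi$. On success replace both laws by $\nu$, and otherwise by $a_i'$ and $b_i'$. After averaging over the coins, the laws of both records are unchanged.

Given the cloud and the coins, we are in the situation of Lemma~\ref{L:Shuffle}, with $2\Lambda$ in place of $\Lambda$ and with $m$ the number of successes. We have $m\ge m_0=cr/\Lambda$, except with probability $Ce^{-cr/\Lambda}$. Given the cloud, the new sum of differences has mean $\sum_i(b_i-a_i)$ and variance at most $\sum_i\|b_i-a_i\|^2$. The new sum of norms is at most $2\sum_i\|b_i-a_i\|$. Hence \eqref{E:Match} and Theorem~\ref{T:Mean}(a) give, for the quantity $B$ of Lemma~\ref{L:Shuffle},
\begin{equation}\label{E:B}
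\E\big[B^2;\ m\ge m_0\big]\lesssim\Lambda^C\big(\theta^2+(\Delta^*)^2/r\big).
\end{equation}

\emph{Step 4: all clouds and degrees.} Index the $nd$ combinations of a cloud and a degree by $l$. Condition on $Y$, on all clouds and on all coins, and suppose that $m_l\ge m_0$ for every $l$. The interpolating collections $\xi^l_s$ are then independent. Let $F$ be a function of all of them with values in $[0,1]$, and put $F^l=\E[F\mid\xi_s^l]$. By orthogonality, $\sum_l\Var F^l\le1$. The product rule and Lemma~\ref{L:Shuffle} yield
\[
\Big|\frac{\mathrm d}{\mathrm ds}\E F\Big|\le C\Lambda^{3/2}\sum_lB_l\Big(\sqrt{\Var F^l}+e^{-m_0/16}\Big)\le C\Lambda^{3/2}\Big(\sum_lB_l^2\Big)^{1/2}\big(1+\sqrt{nd}\,e^{-m_0/16}\big).
\]
If the last factor exceeds $2$, the assertion is trivial. Otherwise, integration over $s$ bounds the conditional total variation distance by $C\Lambda^{3/2}(\sum_lB_l^2)^{1/2}$. We take expectations, apply \eqref{E:B}, and add the probability that some $m_l$ is smaller than $m_0$. Only the marginal laws of the clouds enter here.
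\end{proof}

\subsection{Detection boundaries}

We choose $K$ so that all densities involved lie in $\cF_K$ for large $r$. From now on, constants may also depend on $f$ and $h$.

\begin{proof}[Proof of Theorem~\ref{T:Main}, lower bounds]
We apply Proposition~\ref{P:TV} to the clouds after the break, with $Y$ the records before it. It suffices to show that $\sqrt n(\theta+\Delta^*/\sqrt r)\to0$.

In case (a), \eqref{E:Derivative} gives $\Delta^*=O(r\theta)$, which is enough if $\theta=o((nr)^{-1/2})$. In case (c), Theorem~\ref{T:Mean}(c) gives $\Delta^*=O(r\theta^2)$. If $\theta=o((nr)^{-1/4})$, then $\sqrt{nr}\,\theta^2\to0$, and $\sqrt n\,\theta\to0$ because $n\le r$.

Let $\mu$ be the image of the signed measure $h(y)\diff y$ under $f$. Then $h$ is neutral if and only if $\mu=0$. In that case $\int h\,\Psi'(f)=0$. Taylor's formula and Theorem~\ref{T:Mean}(b) give
\begin{equation}\label{E:NeutralBound}
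\frac{\Delta^*}{\sqrt r}\lesssim\Lambda\sqrt r\,\theta\Big(\theta+\sqrt{\frac bL}+\frac{\log r}L\Big).
\end{equation}
With $b=K$, this tends to zero if $\theta=o(r^{-1/2+1/(2d)})$. This proves (d), and also the lower bound in (b) for $d=2$. If $f\equiv1$, we may take $b$ of order $\theta$. For $d\le3$ and $\theta=O(r^{-1/4})$, the last two terms in \eqref{E:NeutralBound} then contribute
\begin{equation}\label{E:Small}
O\big(r^{1/8-1/(2d)}+r^{1/4-1/d}\log r\big)=o(1).
\end{equation}
This gives the lower bound in (b) for $d=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}, upper bounds]
We use degree zero only. Then $H$ depends on $\psi$ only through $\psi_0=\psi(0,\cdot)$, and
\[
H=\int\psi_0'(t)\,\beta^{t,t}\diff t,\qquad A(\lambda)=\int\psi_0'(t)\,G(\lambda^{1/d}t)\diff t .
\]
Here $1-G(t)$ is the mean number of components of $\mathcal K_t(\eta)$ that are joined to a point added at the origin, for $\eta$ of unit intensity.

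This number of components equals the degree of the origin unless that degree is at least two. So $G(t)=1-c_*t^d+O(t^{2d})$ as $t\to0$, with $c_*>0$. Also $|G(t)|\le Ce^{-ct^d}$. Indeed, if all cells of a grid of mesh $t/(10\sqrt d)$ within distance $2t$ of the origin are occupied, then exactly one component is joined to it.

\emph{Step 1: reduction to the mean.} Let $q$ be a polynomial. There is a polynomial $P$ with $\E P(t+\delta Z_2)=q(t)$ for all $t$. Let $U_j$ be the sum of $P(y_2)$ over the recorded points $y$ of degree zero of the $j$th cloud. Then $\E[U_j\mid\cX_j]=H_r(\cX_j)$ for $\psi(z)=p(z)q(z_2)$. There are fewer than $r$ finite features, so Theorem~\ref{T:Mean}(a) gives $\Var U_j=O(r)$. Consider the CUSUM statistic
\[
(nr)^{-1/2}\max_{v\le n}\Big|\sum_{j\le v}U_j-\frac vn\sum_{j\le n}U_j\Big| .
\]
Under $H_0$ it is bounded in probability, by Kolmogorov's inequality. Under $H_1$ it is at least a positive multiple of $\sqrt{n/r}\,|\Delta|$, up to a term bounded in probability. It thus suffices to find $q$ for which $|\Delta|$ is at least of order $r\theta$ in case (a), and at least of order $r\theta^2$ in cases (b) and (c). A slowly growing threshold then makes both error probabilities vanish.

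Let $\psi_0$ be smooth with compact support in $(0,T/2)$. Then $q_0=\psi_0/p(0,\cdot)$, extended by zero, is smooth. It can be approximated in $C^3[0,T]$ by polynomials $q$, and then $p(z)q(z_2)$ approximates $p(z)q_0(z_2)$ in the norm of admissible functions. The quantities $A$, $A'$ and $\Delta$ are linear in $\psi$ and obey the bounds of Theorem~\ref{T:Mean}. So the properties established in Steps 2--4 for a suitable $\psi_0$ pass to a sufficiently good polynomial approximation.

\emph{Step 2: case (a).} Here $\mu\neq0$. The function $F(t)=\int G(\lambda^{1/d}t)\,\mu(\mathrm d\lambda)$ has the Mellin transform
\[
\int_0^\infty t^{\zeta-1}G(t)\diff t\cdot\int\lambda^{-\zeta/d}\mu(\mathrm d\lambda)\qquad(\operatorname{Re}\zeta>0).
\]
Both factors are analytic, and neither vanishes identically. So $F$ is not almost everywhere zero. As $F$ tends to zero at infinity, it is not almost everywhere constant. Hence some $\psi_0\in C_c^\infty(0,\infty)$ satisfies $\int hA(f)=\int\psi_0'F\ne0$. Take $T$ so large that its support lies in $(0,T/2)$. By Theorem~\ref{T:Mean}(b), $\Delta=r\theta(\int hA(f)+o(1))$.

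\emph{Step 3: case (b).} Fix a smooth $\psi_1\ge0$, not identically zero, with support in $(1,2)$. Let $\psi_0(t)=\psi_1(t/\tau)$ for a small $\tau>0$. Since $\int\psi_1'=0$,
\[
\tau^{-d}A(\lambda)=\int\lambda^{-1/d}\psi_1'(\lambda^{-1/d}u)\,\frac{G(\tau u)-1}{\tau^d}\diff u\longrightarrow c_*d\,\lambda\int\psi_1(u)u^{d-1}\diff u
\]
in $C^1[1/K,K]$ as $\tau\to0$. So for small $\tau$ the function $\Psi''=A'$ is bounded below by a positive constant. As $h$ is neutral, $\int(\Psi(f+\theta h)-\Psi(f))$ is then at least a positive multiple of $\theta^2$. If $\theta r^{1/4}\to\infty$, the error in Theorem~\ref{T:Mean}(b) is $o(r\theta^2)$. For $d=2$ this holds because $L^{-1/2}=r^{-1/4}$. For $d=3$ and $f\equiv1$ it holds because $b=O(\theta)$ and $(\log r)/L=o(\theta)$.

\emph{Step 4: case (c).} Keep $\psi_0(t)=\psi_1(t/\tau)$. The number of components of a graph is its number of vertices, minus its number of edges, plus its cycle rank. Let $\rho_t$ be the cycle rank of the graph of $\mathcal K_t(L\cX)$. Then
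\[
H_r(\cX)=\sum_{i<j}\psi_0\big(L\phi(\{X_i,X_j\})\big)+\int\psi_0'(t)\rho_t\diff t .
\]
In the mean of the first sum, the term linear in $\theta$ vanishes by symmetry. So this mean changes by
\[
\theta^2\binom r2\iint\psi_0\big(L\phi(\{y,y'\})\big)h(y)h(y')\diff y\diff y'=(c_1+o(1))\,\tau^dr\theta^2\qquad(r\to\infty),
\]
where $c_1>0$ does not depend on $\tau$.

The add-one cost of $\rho_t$ is $\dim(V_t'\cap V_t)$ for $V_t=\partial C_1(t)$. It vanishes unless the new point has at least two neighbors. Let $N$ count the points within distance $8\tau$ of the new point, including that point. We repeat the proof of \eqref{E:Lip} with $2\tau$ in place of $T$ and use $|\psi_0'|\le C/\tau$. This shows that the add-one cost of $\int\psi_0'\rho_t$ is at most $CN^{2d}\mathbf 1\{N\ge3\}$, and that a distortion $\epsilon\le1/2$ changes it by at most $\epsilon$ times this bound. The mean of the bound is at most $C\tau^{2d}$. So \eqref{E:Two} holds for this functional with $B=C\tau^{2d}$. By \eqref{E:Odd}, its mean changes by at most $C\tau^{2d}r\theta^2$. For a small fixed $\tau$ and large $r$ we conclude that $\Delta\ge\frac12c_1\tau^dr\theta^2$.
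\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Same}]
Since $\Psi$ is $C^2$ and $\int h_i=0$,
\[
\int_M\Psi(1+\theta h_i)=\Psi(1)+\tfrac12\theta^2\Psi''(1)\int_Mh_i^2+o(\theta^2)\qquad(i=1,2).
\]
The two integrals therefore differ by $o(r^{-1/2})$. We apply Theorem~\ref{T:Mean}(b) to the densities $1+\theta h_1$ and $1+\theta h_2$, with $b$ of order $\theta$. By \eqref{E:Small}, $\Delta^*=o(\sqrt r)$. Proposition~\ref{P:TV} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Variants}]
(a) Let $C_0$ be large. By a union bound over a grid and over the $n\le r$ clouds, with probability tending to one every ball of radius $T/20$ with center in $LM$ meets every rescaled cloud. We work on this event.

For $t\ge T/20$, the union of the balls of radius $t$ around a rescaled cloud contains $LM$. It deformation retracts onto $LM$ along the nearest point projection. So the \v Cech complex is contractible.

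Next consider a Vietoris--Rips edge of length $t\ge T/2$. Its end points and all their common neighbors lie within $\sqrt3\,t/2$ of its midpoint. Some point of the cloud lies within $t/10$ of the midpoint, and it is at distance less than $t$ from all of them. Thus the link of the edge is a cone when the edge enters. The edge lengths are almost surely distinct, so the homotopy type does not change at time $t$. This proves the first claim.

Since $d\ge2$, we have $T\Lambda=e^{O(T)}=r^{o(1)}$. All bounds in the proof of the lower bounds of Theorem~\ref{T:Main} are polynomial in $T\Lambda$, and $ne^{-cr/\Lambda}\to0$. The factor $r^{-\gamma}$ absorbs this loss.

(b) Put $\cX_j'=\cX_j$ for $j\le v^*$ and $\cX_j'=S\cX_j$ for $j>v^*$. By Doob's inequality and Theorem~\ref{T:Mean}(a), the second moment of the displayed quantity is $O(\theta^2+n\|\Delta\|^2/r)$. This tends to zero by the estimates in the proof of the lower bounds, which hold for every admissible $\psi$.
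\end{proof}

\appendix
\section{External results}

\begin{theorem}[Stability of diagrams, \cite{CEM}]\label{T:Bottleneck}
Let $\phi$ and $\phi'$ be monotone real functions on a finite simplicial complex. In each degree, the bottleneck distance between their persistence diagrams is at most $\max_\sigma|\phi(\sigma)-\phi'(\sigma)|$.
\end{theorem}

\begin{theorem}[{Efron--Stein and bounded differences, \cite[Chapters~3 and~6]{BLM}}]
Let $X_1,\dots,X_r$ be independent and let $F$ be a square integrable function of them. If $F_i$ does not depend on $X_i$, then
\begin{equation}\label{E:ES}
\Var F\le\sum_{i=1}^r\E\|F-F_i\|^2 .
\end{equation}
For Hilbert space valued $F$ this follows coordinatewise from the real case. If $F$ is real and changes by at most $a$ when one variable is changed, then $\mathbb P(F\le\E F-u)\le\exp(-2u^2/(ra^2))$ for $u>0$.
\end{theorem}

\begin{theorem}[{Perturbation formula, \cite[Chapter~19]{LP}}]
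Let $\eta$ be a Poisson process of intensity $\lambda>0$ on $\R^d$. Let $J(\eta)$ depend only on the points in a bounded set and be bounded by a polynomial in their number. Then
\begin{equation}\label{E:Russo}
\frac{\mathrm d}{\mathrm d\lambda}\E J(\eta)=\int_{\R^d}\E\big[J(\eta\cup\{y\})-J(\eta)\big]\diff y .
\end{equation}
\end{theorem}

\end{document}
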